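# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR INFINITE DIMENSIONAL STATE CONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the maximum principle of Frankowska, Marchini and Mazzola for semilinear control systems in a separable Banach space. The hypotheses are theirs: the data are differentiable in the state, and the state constraint is a closed set, invariant under the semigroup and subject to an inward pointing condition. All the multipliers are read off from one probability measure, given by a single separation in a space of scalar functions. Normality, under their qualification at the initial point, follows by examining the last time in the support of this measure. No neighbouring feasible trajectory theorem or constrained relaxation theorem is needed. The same argument yields their result for endpoint constraints admitting interior directions.

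*2020 Mathematics Subject Classification.* 49K27, 49K20, 49J52.

*Key words and phrases.* Semilinear control system, state constraints, maximum principle, normality, oriented distance.

## 1. Introduction

A maximum principle under state constraints has to settle two questions: whether multipliers exist, and whether the multiplier of the cost can be taken nonzero. The second property is called normality. For evolution equations, existence is commonly obtained from Ekeland's principle, see [7, 14], or [3] for a finite dimensional account. Frankowska, Marchini and Mazzola [10] answered both questions for nonsmooth constraint sets by another route, based on their distance estimates [9]. Their later paper [11] treats functional constraints and second order conditions. Our aim is to prove the two theorems of [10] by a shorter, self-contained argument.

Let $X$ be a real separable Banach space, $I=[0,1]$, and let $\mathbb A$ generate a strongly continuous semigroup $S(\cdot)$ on $X$. Consider the system

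$$\dot x(t)=\mathbb A x(t)+f(t,x(t),u(t)),\qquad u(t)\in U(t)\quad\text{a.e. in } I, \tag{1.1}$$

under the constraints

$$x(0)\in Q_0, \tag{1.2}$$

$$x(t)\in K\quad\text{for all } t\in I, \tag{1.3}$$

and the Mayer problem

$$\text{minimize } g(x(1)) \text{ over the solutions of (1.1)–(1.3).} \tag{1.4}$$

We work under hypotheses (H) of section 2, which include invariance of $K$ under $S(\cdot)$ and an inward pointing condition. Let $(\bar x,\bar u)$ be locally optimal, let $\mathcal S$ be the solution operator of the linearized equation, and let $C_0$ be a convex cone of directions tangent to $K\cap Q_0$ at $\bar x(0)$. The main result of [10], Theorem 4.2 there, provides $\lambda\in\{0,1\}$ and a measure $\gamma$ normal to $K$ along $\bar x$, not both zero, such that

$$z(s)=\mathcal S(1,s)^*\lambda\nabla g(\bar x(1))+\int_{[s,1]}\mathcal S(t,s)^*\gamma(\mathrm dt) \tag{1.5}$$

satisfies the minimum principle

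$$\langle z(t),f(t,\bar x(t),\bar u(t))\rangle=\min_{u\in U(t)}\langle z(t),f(t,\bar x(t),u)\rangle\quad\text{for a.e. } t\in I \tag{1.6}$$

and the transversality condition

$$-z(0)\in C_0^-. \tag{1.7}$$

Moreover, $\lambda=1$ if $C_0$ contains a direction pointing strictly into $K$.

The proof in [10] has two long parts. First, variations that are merely tangent to $K$ are realized by feasible trajectories. This rests on the neighbouring feasible trajectory, relaxation and variational theorems of [9]. Second, a strictly inward solution of the variational inclusion is built interval by interval [10, section 7].

Both parts can be dropped. We perturb only in strictly inward directions, so feasibility is automatic. Optimality then says that every variation $w$ satisfies $\max\langle\xi,w(t)\rangle\ge0$, the maximum being taken over a compact set of pairs $(t,\xi)$ which records the cost and the active normals. One separation gives a probability measure on this set, and with it all the multipliers. If the cost receives no mass, one inward velocity, taken just before the last time in the support, contradicts (1.6) unless that time is $0$. This gives nontriviality and normality together.

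The ingredients are classical, and our contribution is the way they are combined. Separating variations from strictly feasible directions is the scheme of Dubovitskii and Milyutin [6]. Measures on a compact set of active constraints are standard in semi-infinite programming [2]. The variations are the chattering ones of [12]; see [14] for semigroups, [13, Lemma 3.2] for the partition used below, and [17] for state constraints. Proving normality by contradiction near the end of the support is a known finite dimensional device, see [15] and, for related results, [8]. The inclusion in Proposition 3.1 belongs to the theory of epi-Lipschitz sets [5, 16]. The first assertion of that proposition and the mean value argument in Proposition 3.2 are taken from [10, Proposition 3.2 and Lemma 7.1]. We include proofs of these steps.

Section 2 fixes the notation and hypotheses, and section 3 draws two consequences of the inward pointing condition. The maximum principle is proved in section 4 and extended to endpoint constraints in section 5. Section 6 contains the proof of the variation lemma. For applications to controlled PDEs we refer to [10, section 5].

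## 2. Preliminaries

### 2.1. Notation

- $B(x,r)$ is a closed ball, $B=B(0,1)$, and $M_S=\sup_{t\in I}\|S(t)\|$. A cone is a set stable under multiplication by positive scalars, and $C^-$ is the negative polar of $C$.
- $X^*$ carries the weak\* topology, for which closed balls are compact and metrizable. $\mathcal M(I,X^*)$ is the space of regular countably additive $X^*$-valued measures of bounded variation. They act on $\mathcal C(I,X)$ by integration.
- For a closed set $Q$ and $x\in Q$, the contingent, Clarke and Dubovitskii–Milyutin cones are
$$T_Q(x)=\Big\{v:\liminf_{h\to0+}\tfrac1h\operatorname{dist}_Q(x+hv)=0\Big\},$$
$$C_Q(x)=\Big\{v:\lim_{h\to0+,\ Q\ni y\to x}\tfrac1h\operatorname{dist}_Q(y+hv)=0\Big\},$$
$$DM_Q(x)=\big\{v:\ x+(0,\varepsilon]\,B(v,\varepsilon)\subset Q\text{ for some }\varepsilon>0\big\}.$$
  The Clarke normal cone is $N_Q(x)=C_Q(x)^-$.
- The oriented distance $d_K=\operatorname{dist}_K-\operatorname{dist}_{X\setminus K}$ is used only when $\partial K\neq\emptyset$. It is then 1-Lipschitz, with $K=\{d_K\le0\}$ and $\partial K=\{d_K=0\}$. Its Clarke gradient is $\partial d_K$, and $\sigma(x;v)=\sup_{\xi\in\partial d_K(x)}\langle\xi,v\rangle$.
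- $D_K(x)=\{v:\sigma(x;v)<0\}$ for $x\in\partial K$, and $D_K(x)=X$ for $x\in\operatorname{Int}K$.
- For $\eta>0$, with $\sup\emptyset=-\infty$,
$$\partial^\eta K=\{x\in K+\eta B:\ S(\tau)x\in\partial K+\eta B\text{ for some }\tau\in[0,\eta]\},$$
$$\mathcal A^\eta(x)=\{(\tau,y)\in[0,\eta]\times X:\ S(\tau)x\in\partial K+\eta B,\ y\in B(S(\tau)x,\eta)\},$$
$$\Sigma_\eta(x;v)=\sup_{(\tau,y)\in\mathcal A^\eta(x)}\sigma(y;S(\tau)v).$$

The sets $U(t)$ lie in a complete separable metric space $Z$, and a *control* is a measurable selection of $U$. Solutions of (1.1) are mild: $x\in\mathcal C(I,X)$ and

$$x(t)=S(t)x(0)+\int_0^tS(t-s)f(s,x(s),u(s))\,\mathrm ds,\qquad t\in I.$$

A pair $(x,u)$ satisfying (1.1)–(1.3) is *admissible*. It is *locally optimal* if it minimizes the cost among the admissible pairs whose trajectories lie in some uniform neighbourhood of $x$.

### 2.2. Assumptions

Put $F(t,x)=f(t,x,U(t))$. Hypotheses (H) are those of [10].

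(i) $Q_0$ and $K$ are nonempty and closed, and $S(t)K\subset K$ for $t\ge0$.

(ii) $U$ is measurable with nonempty closed values. The map $f:I\times X\times Z\to X$ is measurable in $t$, Fréchet differentiable in $x$ and continuous in $u$.

(iii) For each $R>0$ there is $k_R\in L^1(I)$ such that $f(t,\cdot,u)$ is $k_R(t)$-Lipschitz on $RB$, for a.e. $t$ and all $u$.

(iv) There is $\phi\in L^1(I)$ such that $F(t,x)$ is a closed subset of $\phi(t)(1+\|x\|)B$, for a.e. $t$ and all $x$.

(v) *Inward pointing condition.* For each $R>0$ there are $\eta,\rho,M>0$ and a set $J\subset I$ of full measure with the following property. If $t\in J$, $x\in RB\cap\partial^\eta K$, $v\in\overline{\rm co}\,F(t,x)$ and $\Sigma_\eta(x;v)\ge0$, then some $\bar v\in\overline{\rm co}\,F(t,x)\cap B(v,M)$ satisfies
$$\max\{\Sigma_\eta(x;\bar v-v),\ \Sigma_\eta(x;\bar v)\}\le-\rho.$$

(vi) $g:X\to\mathbb R$ is Fréchet differentiable.

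### 2.3. Standard facts

Apart from basic functional analysis and integration, we use the following.

**(F1)** [4, Propositions 2.1.2 and 2.1.5, Theorem 2.3.7] The sets $\partial d_K(x)$ are nonempty compact subsets of the unit ball of $X^*$. The graph of $\partial d_K$ is closed for the product of the norm and weak\* topologies, and
$$\sigma(x;v)=\limsup_{y\to x,\ h\to0+}\frac{d_K(y+hv)-d_K(y)}h.$$
For all $a,b\in X$ there are $y\in[a,b]$ and $\zeta\in\partial d_K(y)$ with $d_K(b)-d_K(a)=\langle\zeta,b-a\rangle$.

**(F2)** [1, Chapter 8] There are controls $u_1,u_2,\dots$ such that $\{u_j(t)\}_j$ is dense in $U(t)$ for every $t$.

**(F3)** By Picard iteration and Gronwall's lemma, each control and initial state determine a unique solution of (1.1) on $I$. These solutions are uniformly bounded when the initial states are bounded.

From now on $(\bar x,\bar u)$ is admissible, $R>\|\bar x\|_\infty$, and
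$$\bar f(t)=f(t,\bar x(t),\bar u(t)),\qquad \mathbb B(t)=\partial_xf(t,\bar x(t),\bar u(t)).$$
Thus $\mathbb B$ is strongly measurable and $\|\mathbb B(t)\|\le k_R(t)$ a.e. The solution operator $\mathcal S(t,s)$, $0\le s\le t\le1$, is the strongly continuous family obtained by Picard iteration from
$$\mathcal S(t,s)v=S(t-s)v+\int_s^tS(t-r)\mathbb B(r)\mathcal S(r,s)v\,\mathrm dr.$$
Gronwall's lemma gives
$$\|\mathcal S(t,s)-S(t-s)\|\le M_S^2e^{M_S\|k_R\|_1}\int_s^tk_R(r)\,\mathrm dr. \tag{2.1}$$
By Fubini's theorem, for $a\in X$ and $\psi\in L^1(I,X)$ the function
$$w(t)=\mathcal S(t,0)a+\int_0^t\mathcal S(t,s)\psi(s)\,\mathrm ds \tag{2.2}$$
is the mild solution of $\dot w=\mathbb Aw+\mathbb Bw+\psi$, $w(0)=a$.

## 3. Inward pointing condition and Clarke normal cone

Hypotheses (H) are in force throughout this section.

**Proposition 3.1.** *If $x\in\partial K$, then $D_K(x)\ne\emptyset$ and $\partial d_K(x)\subset N_K(x)$.*

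*Proof.* We have $x\in\partial^\eta K$ and $(0,x)\in\mathcal A^\eta(x)$, so $\sigma(x;\cdot)\le\Sigma_\eta(x;\cdot)$. Take the constants of (v) for a ball containing $x$, any $t\in J$ and any $v\in F(t,x)$. Either $v\in D_K(x)$, or (v) applies and $\bar v-v\in D_K(x)$. By homogeneity we may fix $e$ with $\sigma(x;e)<-2$.

Now let $v\in C_K(x)$, $\varepsilon>0$ and $q=v+\varepsilon e$. If $y\in K$ is close to $x$ and $h>0$ is small, there is $k\in K$ with $\|y+hv-k\|\le\varepsilon h$. By (F1),
$$d_K(y+hq)\le d_K(k+\varepsilon he)+\varepsilon h\le d_K(k)-\varepsilon h<0.$$
Hence, for some $r>0$,
$$\big(K\cap B(x,r)\big)+hq\subset K\qquad\text{for }0<h<r. \tag{3.1}$$

This implies $d_K(y+hq)\le d_K(y)$ whenever $\|y-x\|<r/2$ and $0<h<r$. Indeed, if $y\notin K$, then $d_K(y)$ is the distance from $y$ to $K\cap B(x,r)$, and (3.1) applies. If $y\in K$, then $y$ and the open ball of centre $y$ and radius $-d_K(y)\le\|y-x\|$ lie in $K\cap B(x,r)$, so their translates by $hq$ lie in $K$.

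Therefore $\sigma(x;v+\varepsilon e)\le0$. Letting $\varepsilon\to0$ gives $\sigma(x;v)\le0$. ∎

The active normals along $\bar x$ form the set
$$\mathcal N=\{(t,\xi)\in I\times X^*:\ \bar x(t)\in\partial K,\ \xi\in\partial d_K(\bar x(t))\},$$
which is compact by (F1) and may be empty.

Given any $\eta,\rho,M>0$, uniform continuity and (2.1) provide $\delta\in(0,\eta)$ such that
$$\|S(t-s)\bar x(s)-\bar x(t)\|\le\frac\eta2,\qquad\|\mathcal S(t,s)-S(t-s)\|\le\frac\rho{2M}\qquad\text{for }0\le t-s\le\delta. \tag{3.2}$$
If moreover $(t,\xi)\in\mathcal N$, the first inequality gives $(t-s,\bar x(t))\in\mathcal A^\eta(\bar x(s))$. The second, together with $\|\xi\|\le1$, then shows that for $(t,\xi)\in\mathcal N$ and $0\le t-s\le\delta$,
$$\|v\|\le M,\quad\Sigma_\eta(\bar x(s);v)\le-\rho\quad\Longrightarrow\quad\langle\xi,\mathcal S(t,s)v\rangle\le-\rho/2. \tag{3.3}$$

**Proposition 3.2.** *Let $T\in(0,1]$ and $\bar x(T)\in\partial K$. For every $s$ in a subset of $(0,T)$ of positive measure, there is $\bar v\in\overline{\rm co}\,F(s,\bar x(s))$ such that*
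$$\langle\xi,\mathcal S(t,s)(\bar v-\bar f(s))\rangle<0\qquad\text{for all }(t,\xi)\in\mathcal N\text{ with }s\le t\le T.$$

*Proof.* Take $\eta,\rho,M,J$ from (v) and $\delta<T$ as in (3.2). The point $a=S(\delta)\bar x(T-\delta)$ lies in $K$ by (i). By (F1) there are $y\in[a,\bar x(T)]$ and $\zeta\in\partial d_K(y)$ with
$$0\le d_K(\bar x(T))-d_K(a)=\int_{T-\delta}^T\langle\zeta,S(T-s)\bar f(s)\rangle\,\mathrm ds.$$
So the integrand is nonnegative on a set of positive measure of times $s\in J\cap(T-\delta,T)$ at which $\bar f(s)\in F(s,\bar x(s))$.

Fix such an $s$. By (3.2), both $y$ and $S(T-s)\bar x(s)$ are within $\eta/2$ of $\bar x(T)\in\partial K$. Thus $\bar x(s)\in\partial^\eta K$ and $(T-s,y)\in\mathcal A^\eta(\bar x(s))$, whence $\Sigma_\eta(\bar x(s);\bar f(s))\ge0$. Now (v) provides $\bar v$, and (3.3) applies to $\bar v-\bar f(s)$. ∎

## 4. The maximum principle under state constraints

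Assume (H), and let $C_0\subset T_{Q_0}(\bar x(0))$ be a convex cone. Adjoining $0$ to $C_0$ does not change its polar, so we suppose $0\in C_0$. Let $\mathcal W\subset\mathcal C(I,X)$ be the convex cone of the functions (2.2) with
$$a\in C_0,\qquad\psi(s)=\sum_{i=1}^p\theta_i\big(f(s,\bar x(s),u_i(s))-\bar f(s)\big), \tag{4.1}$$
where $p\ge1$, $\theta_i\ge0$ and the $u_i$ are arbitrary controls. The next lemma does not involve the state constraint. It is proved in section 6.

**Lemma 4.1.** *For each $w\in\mathcal W$ there are $h_n\to0+$ and solutions $x_n$ of (1.1)–(1.2) such that $(x_n-\bar x)/h_n\to w$ uniformly on $I$.*

We treat the cost as one more active constraint, by setting
$$p_0=\big(1,\nabla g(\bar x(1))\big),\qquad\mathcal P=\mathcal N\cup\{p_0\}.$$
The set $\mathcal P$ is compact and metrizable. For $w\in\mathcal C(I,X)$, the function $\hat w(t,\xi)=\langle\xi,w(t)\rangle$ is continuous on it.

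**Proposition 4.2.** *If $(\bar x,\bar u)$ is locally optimal for (1.4), then $\max_{\mathcal P}\hat w\ge0$ for every $w\in\mathcal W$.*

*Proof.* Suppose that $\hat w<0$ on $\mathcal P$, and take $h_n,x_n$ from Lemma 4.1. Since $\hat w(p_0)<0$, we have $g(x_n(1))<g(\bar x(1))$ for large $n$. By local optimality, for large $n$ there are times $t_n$ with $x_n(t_n)\notin K$.

Along a subsequence $t_n\to t$. Then $\bar x(t)\in\partial K$ and $x_n(t_n)=\bar x(t_n)+h_nw(t)+o(h_n)$. Since $\bar x(t_n)\in K$, (F1) gives
$$0\le\limsup_{n\to\infty}\frac{d_K(x_n(t_n))-d_K(\bar x(t_n))}{h_n}\le\sigma(\bar x(t);w(t))=\max_{\xi\in\partial d_K(\bar x(t))}\hat w(t,\xi)<0,$$
a contradiction. ∎

Put
$$\mathcal D=\{w\in\mathcal C(I,X):\ w(t)\in C_K(\bar x(t))\text{ for all }t\in I\}.$$
As in [10], the integral in (1.5) is understood weakly: its value at $v\in X$ is $\int_{[s,1]}\langle\gamma(\mathrm dt),\mathcal S(t,s)v\rangle$.

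**Theorem 4.3.** *Assume (H). Let $(\bar x,\bar u)$ be locally optimal for (1.4), and let $C_0\subset T_{Q_0}(\bar x(0))$ be a convex cone. Then there are $\lambda\in\{0,1\}$ and a measure $\gamma\in\mathcal M(I,X^*)$ belonging to $\mathcal D^-$, not both zero, such that the function $z$ in (1.5) satisfies (1.6) and (1.7). If $\lambda=0$, then $\gamma$ is concentrated at $t=0$ and $z(0)\neq0$. If*
$$D_K(\bar x(0))\cap C_0\ne\emptyset, \tag{4.2}$$
*then $\lambda=1$.*

Since $T_{K\cap Q_0}(\bar x(0))\subset T_{Q_0}(\bar x(0))$, this statement contains [10, Theorem 4.2].

*Proof.* **Separation.** By Proposition 4.2, the convex cone $\{\hat w:w\in\mathcal W\}$ misses the open convex cone of strictly negative functions in $\mathcal C(\mathcal P,\mathbb R)$. A nonzero functional separating them is nonnegative on the first cone and nonpositive on the second, hence positive. By the Riesz theorem, after normalization, it is a probability measure $m$ on $\mathcal P$ with
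$$\int_{\mathcal P}\hat w\,\mathrm dm\ge0\qquad\text{for all }w\in\mathcal W. \tag{4.3}$$

**Minimum principle and transversality.** Define $z:I\to X^*$ by
$$\langle z(s),v\rangle=\int_{\{t\ge s\}}\langle\xi,\mathcal S(t,s)v\rangle\,\mathrm dm(t,\xi). \tag{4.4}$$
Insert (2.2) in (4.3). The function $((t,\xi),s)\mapsto\langle\xi,\mathcal S(t,s)\psi(s)\rangle$ is measurable on $\{s\le t\}$ and bounded by a multiple of $\|\psi(s)\|$. So Fubini's theorem gives
$$\langle z(0),a\rangle+\int_0^1\langle z(s),\psi(s)\rangle\,\mathrm ds\ge0$$
for all $a,\psi$ as in (4.1). The choice $\psi=0$ is (1.7).

Next take $a=0$ and the control equal to $u_j$ from (F2) on a measurable set $E$, and to $\bar u$ elsewhere. As $E$ is arbitrary,
$$\langle z(s),f(s,\bar x(s),u_j(s))-\bar f(s)\rangle\ge0\qquad\text{for a.e. }s\text{ and all }j.$$
Continuity in $u$ yields (1.6). Passing to the closed convex hull, for a.e. $s$,
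$$\langle z(s),\bar v-\bar f(s)\rangle\ge0\qquad\text{for all }\bar v\in\overline{\rm co}\,F(s,\bar x(s)). \tag{4.5}$$

**The multipliers.** Write $m=\lambda\delta_{p_0}+\nu$ with $\lambda=m(\{p_0\})$, so that $\nu$ is a nonnegative measure carried by $\mathcal N$. For Borel sets $E\subset I$ put
$$\langle\gamma(E),v\rangle=\int_{\{t\in E\}}\langle\xi,v\rangle\,\mathrm d\nu.$$
Since $\|\gamma(E)\|\le\nu(\{t\in E\})$, we have $\gamma\in\mathcal M(I,X^*)$. Uniform approximation by step functions gives
$$\int_{[s,1]}\langle\gamma(\mathrm dt),y(t)\rangle=\int_{\{t\ge s\}}\langle\xi,y(t)\rangle\,\mathrm d\nu\qquad\text{for }y\in\mathcal C([s,1],X).$$
Hence (4.4) is (1.5), and $\gamma\in\mathcal D^-$ by Proposition 3.1. If $\lambda>0$, we divide $\lambda,\gamma,z$ by $\lambda$ and the proof is complete.

**The abnormal case.** Suppose that $\lambda=0$, so $m$ is carried by $\mathcal N$. Let $T$ be the largest time coordinate of a point in the support of $m$. Then $\bar x(T)\in\partial K$, and $m(\{t\ge s\})>0$ for all $s<T$.

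If $T>0$, choose $s$ and $\bar v$ in Proposition 3.2 so that (4.5) holds at $s$. For $v=\bar v-\bar f(s)$, the integrand in (4.4) is strictly negative on the part of the support where $t\ge s$. Thus $\langle z(s),\bar v-\bar f(s)\rangle<0$, contrary to (4.5).

So $T=0$. Then $\gamma$ is concentrated at $0$, $z(0)=\gamma(\{0\})$, and
$$\langle z(0),e\rangle=\int\langle\xi,e\rangle\,\mathrm dm\le\sigma(\bar x(0);e)<0\qquad\text{for all }e\in D_K(\bar x(0)).$$
Such vectors $e$ exist by Proposition 3.1, so $z(0)\ne0$ and $\gamma\ne0$. By (1.7), none of them belongs to $C_0$. Hence this case cannot occur under (4.2). ∎

**Remark 4.4.** Condition (v) was used only for $x$ in the compact set $\bar x(I)$, and the inequality $\Sigma_\eta(x;\bar v)\le-\rho$ in it was not used. The closedness of $F(t,x)$ was not used either.

## 5. The maximum principle with endpoint constraints

Let $Q_1\subset X$ be closed, and consider the problem

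$$\text{minimize } g(x(1)) \text{ over the solutions of (1.1)–(1.3) with } x(1)\in Q_1. \tag{5.1}$$

For a convex cone $C_1$, the endpoint qualification of [10] reads as follows.

**(E)** There are $\eta\in(0,1]$ and $\rho,M>0$ such that, for a.e. $s\in[1-\eta,1]$, some $v\in\big(\overline{\rm co}\,F(s,\bar x(s))-\bar f(s)\big)\cap MB$ satisfies
$$\Sigma_\eta(\bar x(s);v)\le-\rho,\qquad B(S(\tau)v,2\rho)\subset C_1\quad\text{for all }\tau\in[0,\eta).$$

The next statement contains [10, Theorem 6.3].

**Theorem 5.1.** *Assume (H) and let $(\bar x,\bar u)$ be locally optimal for (5.1). Let $C_0\subset T_{Q_0}(\bar x(0))$ and $C_1\subset DM_{Q_1}(\bar x(1))$ be convex cones, with $\operatorname{Int}C_1\ne\emptyset$. Then there are $\lambda\in\{0,1\}$, a measure $\gamma\in\mathcal D^-$ and $\xi_1\in C_1^-$, not all zero, such that*
$$z(s)=\mathcal S(1,s)^*\big(\lambda\nabla g(\bar x(1))+\xi_1\big)+\int_{[s,1]}\mathcal S(t,s)^*\gamma(\mathrm dt) \tag{5.2}$$
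*satisfies (1.6) and (1.7). If (4.2) and (E) hold, then $\lambda=1$.*

*Proof.* Fix $c\in X$ and $r>0$ with $B(c,r)\subset C_1$. Every $\xi\in C_1^-$ satisfies $\langle\xi,c\rangle\le-r\|\xi\|$, so
$$\Xi=\{\xi\in C_1^-:\langle\xi,c\rangle=-1\}$$
is compact, possibly empty. If $v\notin C_1$, separating $v$ from $C_1$ and rescaling gives $\xi\in\Xi$ with $\langle\xi,v\rangle\ge0$.

Replace $\mathcal P$ by $\mathcal N\cup\{p_0\}\cup(\{1\}\times\Xi)$. If $\hat w<0$ on this set, then $w(1)\in C_1\subset DM_{Q_1}(\bar x(1))$, so the trajectories of Lemma 4.1 satisfy $x_n(1)\in Q_1$ for large $n$. Thus Proposition 4.2 remains valid, with the same proof. The first two steps of the proof of Theorem 4.3 then give $m$ and $z$ satisfying (4.4), (4.5), (1.6) and (1.7).

Write $m=\lambda\delta_{p_0}+\nu+\nu_1$, with nonnegative terms, where $\nu$ is carried by $\mathcal N$ and $\nu_1$ by $\{1\}\times\Xi$. Define $\gamma\in\mathcal D^-$ from $\nu$ as before, and let $\xi_1=\int\xi\,\mathrm d\nu_1\in C_1^-$, a weak\* integral. Then (4.4) is (5.2). If $\lambda>0$, we divide by $\lambda$.

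If $\lambda=0$ and $\nu_1=0$, the last step of the proof of Theorem 4.3 shows that $\gamma\ne0$ and that (4.2) fails.

If $\lambda=0$ and $\nu_1\ne0$, then $\xi_1\ne0$, because $\langle\xi_1,c\rangle=-\nu_1(\mathcal P)$. We show that (E) fails. Otherwise take $\delta$ as in (3.2) for the constants of (E), and choose $s\in(1-\delta,1)$ at which (4.5) holds and (E) provides a vector $v$. By (3.2), $\mathcal S(1,s)v\in\operatorname{Int}C_1$, so $\langle\xi_1,\mathcal S(1,s)v\rangle<0$. By (3.3), the contribution of $\nu$ to (4.4) is nonpositive. Hence $\langle z(s),v\rangle<0$, contrary to (4.5). ∎

## 6. Proof of Lemma 4.1

**Chattering.** Let $\alpha_0,\dots,\alpha_p\ge0$ have sum $1$. Divide $I$ into $N$ equal cells, and each cell into consecutive intervals of lengths $\alpha_0/N,\dots,\alpha_p/N$. Let $E_i^N$ be the union of the intervals with index $i$. We claim that, for every $\varphi\in L^1(I,X)$,
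$$\lim_{N\to\infty}\ \sup_{t\in I}\Big\|\int_0^t\big(\mathbf 1_{E_i^N}(s)-\alpha_i\big)S(t-s)\varphi(s)\,\mathrm ds\Big\|=0. \tag{6.1}$$

The supremum is at most $M_S\|\varphi\|_1$, so by density we may take $\varphi$ continuous. Then $S(t-s)\varphi(s)$ has a modulus of continuity $\omega$ on the triangle $0\le s\le t\le1$. The factor $\mathbf 1_{E_i^N}-\alpha_i$ is bounded by $1$ in absolute value and has mean zero on each cell. So the complete cells in $[0,t]$ contribute at most $\omega(1/N)$ in total, and the remaining interval at most $M_S\|\varphi\|_\infty/N$. This proves (6.1).

**An approximate trajectory.** Let $w$ be given by (2.2) and (4.1). Since $a\in T_{Q_0}(\bar x(0))$, there are $h_n\to0+$ and $a_n\to a$ with $\bar x(0)+h_na_n\in Q_0$. We may assume $h_n\sum_i\theta_i\le1$. Put $y_n=\bar x+h_nw$, so that
$$y_n(t)=S(t)(\bar x(0)+h_na)+\int_0^tS(t-s)\big[\bar f+h_n(\mathbb Bw+\psi)\big](s)\,\mathrm ds. \tag{6.2}$$

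Set $u_0=\bar u$ and $f_{i,n}(s)=f(s,y_n(s),u_i(s))$ for $0\le i\le p$. By (ii), (iii) and dominated convergence, in $L^1(I,X)$ we have
$$\frac{f_{0,n}-\bar f}{h_n}\to\mathbb Bw,\qquad f_{i,n}\to f(\cdot,\bar x(\cdot),u_i(\cdot)).$$
With the weights $\alpha_{i,n}=h_n\theta_i$ for $i\ge1$ and $\alpha_{0,n}=1-h_n\sum_i\theta_i$, it follows that
$$\sum_{i=0}^p\alpha_{i,n}f_{i,n}=f_{0,n}+h_n\sum_{i=1}^p\theta_i(f_{i,n}-f_{0,n})=\bar f+h_n(\mathbb Bw+\psi)+o(h_n)\quad\text{in }L^1(I,X). \tag{6.3}$$

For each fixed $n$, apply (6.1) with these weights to the functions $f_{i,n}$. For $N$ large enough, the control $\tilde u_n$ equal to $u_i$ on $E_i^N$ satisfies
$$\sup_{t\in I}\Big\|\int_0^tS(t-s)\Big[f(s,y_n(s),\tilde u_n(s))-\sum_{i=0}^p\alpha_{i,n}f_{i,n}(s)\Big]\mathrm ds\Big\|\le h_n^2.$$
Combining this with (6.2), (6.3) and $a_n\to a$, we obtain, uniformly in $t$,
$$y_n(t)=S(t)(\bar x(0)+h_na_n)+\int_0^tS(t-s)f(s,y_n(s),\tilde u_n(s))\,\mathrm ds+o(h_n).$$

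**The exact trajectory.** Let $x_n$ solve (1.1) with control $\tilde u_n$ and $x_n(0)=\bar x(0)+h_na_n\in Q_0$. By (F3), all $x_n$ and $y_n$ take values in one ball $R'B$. Hence, uniformly in $t$,
$$\|x_n(t)-y_n(t)\|\le o(h_n)+M_S\int_0^tk_{R'}(s)\|x_n(s)-y_n(s)\|\,\mathrm ds.$$
Gronwall's lemma gives $\|x_n-\bar x-h_nw\|_\infty=o(h_n)$. ∎
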